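# Approximating and Optimizing the Total Negative Path Slack

Claude

*Autonomous unpublished manuscript*

***Abstract*—The total negative path slack (TPNS) adds up the timing violations of all signal paths. It is #P-hard to compute, so gate sizers use surrogates that can be evaluated in linear time. We determine the cost of working with the TPNS itself. Consider a timing graph with $m$ edges, path set $\mathscr P$, integer delays, and longest path delay $W$. We approximate the TPNS, the number of failing paths, and the share of every edge in both within $1\pm\epsilon$. The algorithm is deterministic and takes time $m\log|\mathscr P|/\epsilon$ up to factors polylogarithmic in $mW/\epsilon$. For delays of polylogarithmic bit length, this improves the best known bound for threshold path counting by roughly the number of vertices. Under the min-plus convolution hypothesis, the product $m\log|\mathscr P|$ is essentially optimal, and no linear-time surrogate is always within a factor $2^{m^{0.49}}$ of the TPNS.**

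**For convex continuous gate sizing, we then cap the path weights of the resource sharing method. After $\mathcal O(\rho\epsilon^{-2}\log|\mathscr P|)$ iterations, where $\rho$ bounds the ratio of path delay to cycle time, we attain the optimum TPNS up to a factor $1+\epsilon$ in delays and power. A slower polynomial algorithm relaxes neither and approximates the optimum within $1+\epsilon$ plus an exponentially small additive error.**

***Index Terms*—Gate sizing, static timing analysis, total negative path slack, approximate counting, multiplicative weights, fine-grained complexity**

## I. Introduction

For much of a design flow the timing constraints cannot be met, and a gate sizer has to compare infeasible solutions. Daboul, Hähnle, Held, and Schorr [6] name the *total negative path slack* (TPNS) as a measure that designers want to optimize in this situation. Because it is #P-hard [14], they replace it by the *true total negative slack* (TTNS) of Reimann et al. [15], which takes linear time.

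The algorithm of [6] treats every path as a resource with an exponentially growing weight and repeatedly solves the Lagrangian subproblem of [1]. Its authors expect this model to suit the TPNS, but their guarantee concerns the worst path only. We ask: *how much time does it take to approximate the TPNS, and can one size gates for it with a guarantee?*

The closest earlier results concern counting the paths of an acyclic graph $(V,E)$ on one side of a length threshold. Mihalák, Šrámek, and Widmayer [14] gave an approximation scheme with running time $\tilde{\mathcal O}(|E||V|^3/\epsilon)$. Rizzi and Tomescu [16] reduced this to $\tilde{\mathcal O}(|E||V|^2/\epsilon)$, the best bound we know of. Summing their tables over all thresholds would also approximate the TPNS. The special case of counting knapsack solutions has seen rapid progress [8], [11], down to almost linear time [2], [19].

One factor $|V|$ in [16] is the logarithm of the number of paths. The other arises because rounding errors add up along a path. We show that the second factor can be removed for delays of moderate bit length, while the first is unavoidable under a standard hypothesis. Our contributions are:

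- A deterministic $\tilde{\mathcal O}(|E|\log|\mathscr P|/\epsilon)$ algorithm for the TPNS and the number of failing paths, in total and through every edge (Corollary 5). Delays are integers, and their bit length enters polynomially. For very long numbers, the bound of [16] remains better.
- A gate sizing algorithm for the TPNS in the convex continuous model (Theorem 7). It uses the oracle of [6], and its iteration count has the same order in $\epsilon$ and $|\mathscr P|$. As in [6], cycle time and power are relaxed by $1+\epsilon$.
- A polynomial algorithm for the same model that relaxes neither, at the price of an exponentially small additive error (Theorem 8).
- A matching lower bound for evaluating the TPNS under the min-plus convolution hypothesis, valid already for series-parallel graphs (Theorem 9).

Section II fixes the notation. Section III treats the evaluation of the TPNS and Section IV its optimization. The lower bound follows in Section V.

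## II. Problem formulation

The timing graph $G=(V,E)$ is acyclic and has $m$ edges. Let $\mathscr P$ be the set of its maximal paths and put $\Lambda:=1+\ln|\mathscr P|=\mathcal O(|V|)$. For delays $d\in\mathbb R^E_{\ge0}$, write $d(P):=\sum_{e\in P}d_e$. Given a cycle time $T>0$, define

$$N(d,T):=|\{P\in\mathscr P: d(P)>T\}|,\qquad \Phi(d,T):=\sum_{P\in\mathscr P}(d(P)-T)^+,$$

where $z^+:=\max\{z,0\}$. Thus $N$ counts the failing paths, and the TPNS equals $-\Phi$.

For gate sizing, the sizes of $n=\mathcal O(m)$ gates range over a box $X=[l,u]$. We assume:

- **A1** The functions $delay_e$ and $power$ are continuous, nonnegative, and convex on $X$, and $power$ is nondecreasing.
- **A2** A number $\rho\ge1$ is known such that all path delays are at most $\rho T$ for all $x\in X$.

The RC-delay model satisfies A1 after taking logarithms of the sizes [9]. For a budget $B>0$ with $B\ge power(l)$, the problem is

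$$\Phi^*:=\min\{\Phi(delay(x),T): x\in X,\ power(x)\le B\}.\tag{1}$$

Optimizing the worst slack does not solve (1). Take $T=1$, a single size $x\in[1,4]$, one path of delay $x$, and $2^h$ paths that share an edge of delay $4/x$ and have no other delay. The best worst slack occurs at $x=2$, where $\Phi=2^h+1$. At $x=4$ we have $\Phi=3$.

Throughout, $0<\epsilon\le1$. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in $m$, $1/\epsilon$, and, where they occur, $\rho$ and the delay bound $W$.

## III. Computing sums over all paths

In this section delays are nonnegative integers and all path delays are at most $W\ge2$. By adding $\mathcal O(m)$ vertices and edges of delay zero, we may assume that there is one source and one sink, and that all in-degrees are at most two.

Let $\nu_v$ be the measure that has a unit mass at $d(P)$ for each path $P$ from the source to $v$. It is the sum, over the edges $e=(v',v)$, of $\nu_{v'}$ shifted by $d_e$. We will propagate small summaries of these measures.

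A summary of size polylogarithmic in the number of paths is not enough for our purpose, since $\Lambda$ can be of order $|V|$. We need size nearly linear in $\Lambda$. For comparison, deterministic comparison-based streaming summaries with relative error need space quadratic in the logarithm of the number of items [4].

Our starting point is the q-digest [18] and its relative-error version [3]. These avoid accumulating errors by limiting the mass stored at each scale. However, they are tied to a dyadic grid, which a shift destroys. We replace the grid by local moment matching, as in the recombination method of Litterer and Lyons [13], and use an invariant that does not refer to any grid.

### A. Sketches

For a finite measure $\nu$, let $\nu(f):=\int f\,d\nu$, let $\|\nu\|$ be its total mass, and let $\bar\nu(t):=\nu((t,\infty))$. Fix $\zeta\in[1/|\mathscr P|,1]$. Errors will be measured against

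$$M_\nu(t):=\bar\nu(t)+\zeta\|\nu\|.$$

Let $k\ge2$ be an even integer, to be chosen later, and set

$$K:=k+1,\quad \eta:=4K\,4^{-k},\quad J:=\lceil\log_2W\rceil+1,\quad \delta:=\frac{\epsilon}{8J},\quad r_j:=\frac{2^j}{8}.$$

A *sketch* is a finite collection of atoms. Each atom has an integer position, a positive weight, and a *level* $j\in\{0,\dots,J-1\}$. The atoms of level $j$ form a measure $\mu_j$, and $\mu:=\sum_j\mu_j$. Informally, positions at level $j$ are reliable only at scale $r_j$.

Let $F_i$ be the distribution function of a sum of $i$ independent uniform variables on $[0,1]$, and put $S(y):=F_K(Ky)$. Then $S$ is nondecreasing and $k$ times continuously differentiable. It equals $0$ for $y\le0$ and $1$ for $y\ge1$. Moreover,

$$S(y)=\frac{((Ky)^+)^K}{K!}\quad\text{for }y\le\frac1K,\qquad\quad |S^{(k)}|\le(2K)^k.\tag{2}$$

The derivative bound follows by applying $F_i'(y)=F_{i-1}(y)-F_{i-1}(y-1)$ a total of $k$ times. Define two smoothed steps and a bump:

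$$g^-_{j,t}(x):=S\Big(\frac{x-t}{r_j}\Big),\quad g^+_{j,t}(x):=S\Big(1+\frac{x-t}{r_j}\Big),\quad \psi_{j,t}(x):=S\Big(3-\frac{|x-t|}{r_j}\Big).$$

The bump equals $1$ within distance $2r_j$ of $t$ and vanishes beyond distance $3r_j$. We have

$$g^-_{j,t}\le\mathbf 1_{(t,\infty)}\le g^+_{j,t},\qquad g^+_{j,t}-g^-_{j,t}\le\psi_{j,t}.\tag{3}$$

As $j$ grows, $g^-_{j,t}$ does not increase and $g^+_{j,t}$ does not decrease. Put

$$L_\mu(t):=\sum_j\mu_j(g^-_{j,t}),\qquad U_\mu(t):=\sum_j\mu_j(g^+_{j,t}).$$

We call the sketch *$\beta$-accurate* for $\nu$ if $\operatorname{supp}\mu\subseteq\operatorname{supp}\nu$, $\|\mu\|\le\|\nu\|$, and for all $t\in\mathbb Z+\frac12$ and all levels $j$,

$$\mu_j(\psi_{j,t})\le\beta M_\nu(t),\tag{4}$$

$$L_\mu(t)\le\bar\nu(t)+J\beta M_\nu(t),\qquad U_\mu(t)\ge\bar\nu(t)-J\beta M_\nu(t).\tag{5}$$

The inequalities are linear in $(\mu,\nu)$ and invariant under integer shifts. Hence **shifting and adding sketches preserves $\beta$-accuracy.** Since $3r_0<\frac12$, a unit atom of level $0$ at position $0$ is $0$-accurate for the source.

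**Lemma 1.** *If $\mu$ is $\beta$-accurate for $\nu$ and $\beta\le4\delta$, then $|\bar\mu(t)-\bar\nu(t)|\le\epsilon M_\nu(t)$ and $M_\mu(t)\le2M_\nu(t)$ for all $t\in\mathbb Z+\frac12$.*

*Proof.* By (3) and (4), $L_\mu\le\bar\mu\le U_\mu$ and $U_\mu-L_\mu\le J\beta M_\nu$. With (5), this gives $|\bar\mu-\bar\nu|\le2J\beta M_\nu\le\epsilon M_\nu$. The second claim now follows from $\|\mu\|\le\|\nu\|$ and $\epsilon\le1$. □

### B. Eliminating Atoms

Partition the line into half-open *cells of level $j$* of length $r_j/(8K)$. Suppose such a cell contains $k+1$ atoms of level $j$, with distinct positions $x_0,\dots,x_k$ and weights $w_0,\dots,w_k$. An *elimination* computes

$$\Pi_i:=\prod_{i'\ne i}(x_i-x_{i'}),\qquad c:=\min\{w_i\Pi_i:\Pi_i>0\},\qquad w_i':=w_i-\frac c{\Pi_i}.\tag{6}$$

The new weights $w_i'$ are nonnegative. At least one is zero, and its atom is deleted. A *rounding* multiplies weights by factors in $[1-\eta\delta,1]$.

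Matching moments only controls the absolute error. That is insufficient here, because the tail can drop exponentially within a few cells. The sign $c>0$ in (6) is what yields a relative bound.

**Lemma 2.** *Let $\beta\ge2\delta$. An elimination or a rounding turns a $\beta$-accurate sketch into a $(1+\eta)\beta$-accurate one.*

*Proof.* Let $\sigma$ and $\sigma'$ be the measures on $x_0,\dots,x_k$ before and after an elimination in the cell $C$. Let $f$ be $k$ times continuously differentiable. By the mean value theorem for divided differences,

$$\sigma(f)-\sigma'(f)=c\sum_i\frac{f(x_i)}{\Pi_i}=c\,\frac{f^{(k)}(\xi)}{k!}\quad\text{for some }\xi\in C.\tag{7}$$

In particular, $\sigma$ and $\sigma'$ agree on polynomials of degree less than $k$, so they have the same mass.

Now let $f$ be one of $g^\pm_{j,t}$ and $\psi:=\psi_{j,t}$. By (2), $|f^{(k)}|\le(2K/r_j)^k$. So on $C$, the function $f$ is within $8^{-k}/k!$ of its Taylor polynomial of degree $k-1$ at the midpoint. Therefore

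$$|\sigma'(f)-\sigma(f)|\le\frac{2\cdot8^{-k}}{k!}\,\|\sigma\|.\tag{8}$$

We first show $\sigma'(\psi)\le(1+\eta)\sigma(\psi)$. The quantity $y(x):=3-|x-t|/r_j$ varies by at most $1/(8K)$ on $C$. There are two cases.

- If $y\le1/K$ on all of $C$, then $y$ is affine there. By (2) and because $k$ is even, $\psi^{(k)}=(K/r_j)^k(Ky)^+\ge0$ on $C$. Then (7) gives $\sigma'(\psi)\le\sigma(\psi)$.
- Otherwise $y\ge1/(2K)$ on $C$, so $\psi\ge2^{-K}/K!$ there. Thus $\|\sigma\|\le2^KK!\,\sigma(\psi)$, and the right side of (8) is at most $\eta\,\sigma(\psi)$.

This proves (4) with $(1+\eta)\beta$ in place of $\beta$.

If $C$ misses $[t-r_j,t+r_j]$, then $g^\pm_{j,t}$ are constant on $C$, and $L_\mu(t)$ and $U_\mu(t)$ do not change. Otherwise $\psi=1$ on $C$, so $\|\sigma\|\le\beta M_\nu(t)$ by (4). By (8), both values then change by at most $\eta\beta M_\nu(t)$. This proves (5).

A rounding does not increase $\|\mu\|$, $\mu_j(\psi)$, or $L_\mu$. Afterwards $U_\mu$ is at least $(1-\eta\delta)(\bar\nu-J\beta M_\nu)\ge\bar\nu-(1+\eta)J\beta M_\nu$. □

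### C. Promoting Atoms

Eliminations help only if few cells are occupied. We achieve this by raising levels wherever the sketch has little mass relative to its tail.

First we choose *markers*. Start with $A:=\zeta\|\mu\|$ and $A':=0$, and scan the occupied positions from right to left. At each position, add its mass to $A'$. If now $A'>\delta A$, mark the position, add $A'$ to $A$, and reset $A'$ to zero.

There is at least one marker. Each marker multiplies $A$ by more than $1+\delta$, so there are $\mathcal O(\delta^{-1}\log(2/\zeta))$ of them. While an interval $[a,b]$ without markers is scanned, $A$ is constant and at most $M_\mu(b)$. Hence

$$\mu([a,b])\le\delta M_\mu(b)\quad\text{if $[a,b]$ contains no marker.}\tag{9}$$

A *promotion* raises the level $j$ of each atom by one for as long as its distance to the nearest marker exceeds $6r_{j+1}$. Levels stay below $J$ because $6r_J\ge W$.

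**Lemma 3.** *For $2\delta\le\beta\le4\delta$, a promotion preserves $\beta$-accuracy. Afterwards, the atoms of each level occupy $\mathcal O(k\delta^{-1}\log(2/\zeta))$ cells of that level.*

*Proof.* The measure $\mu$ is unchanged, $L_\mu$ does not increase, and $U_\mu$ does not decrease. So only (4) needs checking.

Fix $j$ and $t$, and let $Y:=[t-3r_j,t+3r_j]$. If no atom in $Y$ newly ends up at level $j$, then $\mu_j(\psi_{j,t})$ does not increase. Otherwise all of $Y$ lies within distance $6r_j$ of such an atom, so $Y$ contains no marker. By (9) and Lemma 1, applied before the promotion,

$$\mu_j(\psi_{j,t})\le\mu(Y)\le\delta M_\mu(t)\le2\delta M_\nu(t)\le\beta M_\nu(t).$$

After the promotion, every atom of level $j$ is within $12r_j$ of a marker. This leaves at most $192K+2$ cells per marker and level. □

### D. Overall Algorithm and Running Time

**Algorithm 1** PathSketches$(d,\epsilon,\zeta)$

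```
1: μ(source) ← one atom of weight 1 and level 0 at position 0;
2: for each other vertex v in topological order do
3:     μ(v) ← union of the sketches μ(v′), shifted by d(v′,v), over all edges (v′,v);
4:     choose markers and promote;
5:     merge atoms of equal position and level, and round;
6:     while some cell holds more than k atoms of its level do
7:         eliminate by (6) and round;
8: end for
```

**Theorem 4.** *For nonnegative integer delays with path delays at most $W$, Algorithm 1 computes for every vertex $v$ a measure $\mu$ with $\tilde{\mathcal O}(\epsilon^{-1}\log(2/\zeta))$ atoms such that $\operatorname{supp}\mu\subseteq\operatorname{supp}\nu_v$ and*

$$|\bar\mu(t)-\bar\nu_v(t)|\le\epsilon\,\big(\bar\nu_v(t)+\zeta\|\nu_v\|\big)\qquad\text{for all }t\in\mathbb R.$$

*It uses $\tilde{\mathcal O}(m\epsilon^{-1}\log(2/\zeta))$ bit operations.*

*Proof.* The cell count in Lemma 3 does not depend on accuracy. So every finished sketch has at most $s=\mathcal O(k^2J\delta^{-1}\log(2/\zeta))$ atoms. Each merge and each elimination removes an atom. The whole run therefore contains $R=\mathcal O(ms)$ eliminations and roundings.

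As $\log(2/\zeta)=\mathcal O(m)$, there is an even $k=\mathcal O(\log(mJ/\epsilon))$ with $\eta R\le\frac12$. Start with $\beta=2\delta$. Line 3 and promotions leave $\beta$ unchanged, and Lemma 2 covers all other steps. By induction, $\beta\le2\delta(1+\eta)^R\le4\delta$ throughout. Lemma 1 gives the error bound for half-integers $t$, and hence for all $t$, since positions are integers.

We store weights as floating-point numbers with $\mathcal O(\log\frac1{\eta\delta})$ mantissa bits. In $w_i'=(w_i\Pi_i-c)/\Pi_i$, both terms of the numerator are represented exactly with $\mathcal O(kJ)$ additional bits. So zeros are recognized exactly, and the other results can be rounded down with relative error at most $\eta\delta$. Each step widens the range of exponents by $\tilde{\mathcal O}(1)$, so exponents have $\tilde{\mathcal O}(1)$ bits.

In the marker scan we use a lower estimate of $A$ and an upper estimate of $A'$, each within a factor two. Then (9) still holds, and each marker multiplies the exact $A$ by at least $1+\delta/4$. Including sorting, a vertex costs $\tilde{\mathcal O}(s)$ bit operations. □

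For example, if at least a $1/\mathrm{poly}(m)$ fraction of the paths fails, their number can be approximated in time $\tilde{\mathcal O}(m/\epsilon)$.

### E. Computing all Edge Weights

Lemma 2 of [6] computes $\sum_{P\ni e}f(d(P))$ for all edges when $f$ is an exponential function. We can now treat functions that do not factor along a path.

**Corollary 5.** *Let delays be as in Theorem 4. Let $f(z)$ be $\mathbf 1_{z>T}$, or $(z-T)^+$, or $\min\{1,e^{az-b}\}$ with $a>0$. The sum $\sum_Pf(d(P))$ and all sums $\sum_{P\ni e}f(d(P))$ for $e\in E$ can be computed deterministically within $1\pm\epsilon$ in total time $\tilde{\mathcal O}(m\Lambda/\epsilon)$. This includes $N(d,T)$ and $\Phi(d,T)$.*

*Proof.* Run Algorithm 1 on $G$ and on its reverse, with accuracy $\epsilon/6$ and $\zeta=1/|\mathscr P|$. Then $\zeta\|\nu_v\|\le1$. If $\bar\nu_v(t)\ge1$, the relative error at $t$ is at most $\epsilon/3$. If $\bar\nu_v(t)=0$, the support condition gives $\bar\mu(t)=0$. Consequently, the integral of every nonnegative nondecreasing function is preserved within $1\pm\epsilon/3$.

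For $e=(v,w)$, the required sum is the integral of $f(x+d_e+y)$, where $x$ follows the prefix measure at $v$ and $y$ the suffix measure at $w$. Replacing the two measures by their sketches, one after the other, changes it by a factor between $(1-\epsilon/3)^2$ and $(1+\epsilon/3)^2$.

For fixed $x$, the integrand consists of two pieces in $y$, each constant, affine, or exponential. The inner integral is therefore obtained by one binary search in cumulative sums over the sorted suffix atoms. These can be formed from nonnegative terms, so floating-point errors fit into the remaining tolerance. The total sum is read from the sketch at the sink. □

## IV. Gate sizing for the TPNS

### A. Capped Path Weights

An exponential weight lets one badly failing path outweigh any number of mildly failing ones. In $\Phi$, all failing paths have the same marginal cost. We therefore cap the path weights of [6] at one. Capped multiplicative weights are known from boosting [7], [17]. Here they are spread over exponentially many paths, and Corollary 5 makes them computable.

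Scale the delays so that $T=1$, and set

$$\alpha:=\frac\epsilon{14},\qquad\gamma:=\frac\alpha\rho,\qquad\theta:=e^{6\alpha},\qquad I:=\Big\lceil\frac{\rho\Lambda}{\alpha^2}\Big\rceil.$$

Given the solutions $x^{(1)},\dots,x^{(i)}$ of the first $i$ iterations, define

$$y_e:=\gamma\sum_{i'\le i}delay_e(x^{(i')}),\qquad z_P:=y(P)-i\gamma\theta-\ln|\mathscr P|,$$

$$\omega_P:=\min\{1,e^{z_P}\},\qquad\omega_e:=\sum_{P\ni e}\omega_P.\tag{10}$$

**Algorithm 2** Gate sizing with capped path weights

```
1: for i = 1, …, I do
2:     compute ω′ with exp(−α)·ω_e ≤ ω′_e ≤ ω_e for all edges e,
       where ω is given by (10) after i−1 iterations;      (Corollary 5)
3:     x(i) ← BUDGETORACLE(ω′);                            (Lemma 6)
4: end for
5: return the mean of x(1), …, x(I);
```

### B. An Oracle with a Power Budget

We use the *sizing oracle* of [6, Section III-E]. Given $\lambda\ge0$ and $\omega\in\mathbb R^E_{\ge0}$, it minimizes $\lambda\,power(x)+\omega^\intercal delay(x)$ over $X$ up to a factor $1+\alpha$. A standard search over $\lambda$ enforces the budget. Fix an optimum solution $x^*$ of (1).

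**Lemma 6.** *For $\omega\ne0$, $\mathcal O(\log(\alpha^{-1}\log(m\rho/\alpha)))$ calls to the sizing oracle yield $x\in X$ with $power(x)\le(1+\alpha)^2B$ and $\omega^\intercal delay(x)\le(1+\alpha)^2D$, where $D:=\max\{\omega^\intercal delay(x^*),\|\omega\|_1/m\}$.*

*Proof.* We have $\|\omega\|_1/m\le D\le\rho\|\omega\|_1$. The oracle's answer $x_\lambda$ satisfies

$$\lambda\,power(x_\lambda)+\omega^\intercal delay(x_\lambda)\le(1+\alpha)(\lambda B+D).$$

Let $B':=(1+\alpha)^2B$. Consider values of $\lambda$ that grow by factors of $1+\alpha$, from $\alpha\|\omega\|_1/(mB)$ to at least $\rho\|\omega\|_1/(\alpha B)$. At the last value $D\le\alpha\lambda B$, so the power is at most $B'$. At the first value $\lambda B\le\alpha D$, so the delay bound holds. If the power is at most $B'$ there as well, we are done.

Otherwise, bisection finds consecutive values $\lambda<\lambda'$ with $power(x_\lambda)>B'\ge power(x_{\lambda'})$. Both solutions satisfy

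$$\lambda'\,power(x)+\omega^\intercal delay(x)\le\lambda'B'+(1+\alpha)^2D.$$

Take the convex combination for which the two power values average to $B'$. The weighted delays then average to at most $(1+\alpha)^2D$, and convexity gives both claims. □

### C. Running Time Analysis

**Theorem 7.** *Assuming A1 and A2, Algorithm 2 returns $x\in X$ with*

$$power(x)\le(1+\epsilon)B\qquad\text{and}\qquad\Phi\Big(\frac{delay(x)}{1+\epsilon},\,T\Big)\le\Phi^*.$$

*It performs $\mathcal O(\rho\Lambda/\epsilon^2)$ iterations. Each takes $\tilde{\mathcal O}(1)$ calls to the sizing oracle, as many evaluations of the delays and the power, and $\tilde{\mathcal O}(m\Lambda/\epsilon)$ further time.*

*Proof.* The power bound follows from Lemma 6 and convexity.

Let $\varphi(z):=e^z$ for $z\le0$ and $\varphi(z):=1+z$ for $z>0$. We track $\Psi:=\sum_P\varphi(z_P)$, which is initially $1$. The derivative $\varphi'(z)=\min\{1,e^z\}$ has a 1-Lipschitz logarithm. So the mean value theorem gives, for $a,b\ge0$,

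$$\varphi(z+a-b)-\varphi(z)\le(ae^a-be^{-b})\,\varphi'(z).$$

Consider one iteration, with weights $\omega$, resulting delays $d$, and $\Omega:=\sum_P\omega_P$. Using $a=\gamma d(P)\le\alpha$ and $b=\gamma\theta\le2\alpha$, we see that $\Psi$ grows by at most

$$\gamma\Big(e^{\alpha}\sum_e\omega_ed_e-e^{4\alpha}\Omega\Big).\tag{11}$$

Let $d^*:=delay(x^*)$. Because the weights are capped,

$$\sum_e\omega_ed^*_e=\Omega+\sum_P\omega_P\,(d^*(P)-1)\le\Omega+\Phi^*.$$

Also $\sum_e\omega_e\le m\Omega$. Line 2 and Lemma 6 therefore yield $\sum_e\omega_ed_e\le e^{3\alpha}(\Omega+\Phi^*)$. Hence (11) is at most $\gamma e^{4\alpha}\Phi^*$, and at the end

$$\sum_Pz_P^+\le\Psi\le1+I\gamma e^{4\alpha}\Phi^*.$$

It follows that $\sum_P(z_P-1)^+\le\big(\sum_Pz_P^+-1\big)^+\le I\gamma e^{4\alpha}\Phi^*$.

Let $\bar d$ be the mean of the $I$ delay vectors. Then $z_P-1=I\gamma\big(\bar d(P)-\theta-\Lambda/(I\gamma)\big)$, and

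$$\theta+\Lambda/(I\gamma)\le e^{6\alpha}+\alpha\le e^{7\alpha}\le1+\epsilon.$$

Thus $\Phi(\bar d,1+\epsilon)\le(1+\epsilon)\Phi^*$. By convexity $delay(x)\le\bar d$, and dividing by $1+\epsilon$ proves the guarantee.

To implement line 2, round every $y_e$ down to a multiple of $\alpha/(2m)$. This lowers each path weight by a factor of at most $e^{\alpha/2}$. In these units, path lengths are integers bounded by $W=2mI$. Apply Corollary 5 with accuracy $\alpha/5$ and divide the results by $1+\alpha/5$. □

If $\Phi^*=0$, the theorem says that every path has delay at most $(1+\epsilon)T$, which is the timing guarantee of [6]. Theorem 7 does not require integer delays.

### D. Keeping the Cycle Time and the Budget

A small change of $T$ can change $\Phi$ by a large factor. The relaxation can be avoided with more running time.

**Theorem 8.** *Assume A1 and A2, and that values and subgradients of the delays and the power are available. Suppose $power(l+b(u-l))\le B$ for a given $b\in(0,1]$. For $0<\tau\le1$, one can find $x\in X$ with*

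$$power(x)\le B\qquad\text{and}\qquad\Phi(delay(x),T)\le(1+\epsilon)\Phi^*+\tau T,$$

*using a number of arithmetic operations and evaluations polynomial in $m$, $1/\epsilon$, and $\log(\rho/(\tau b))$.*

*Proof.* For fixed delays $d$ and a set $Q$ of paths, let $h_Q(t):=\sum_{P\in Q}(d(P)-t)$. We first find $Q\subseteq\mathscr P$ with $h_Q(T)\ge\Phi(d,T)/(1+\epsilon)$. A set is represented by its cardinality and by the number $c_e$ of its paths through each edge $e$.

Normalize the graph as in Section III and let $\epsilon':=\epsilon/(2|V|)$. Each vertex keeps a list of sets of paths ending there, always including $\emptyset$. The source also has the set consisting of the trivial path. At any other vertex, form all unions of one extended set per entering edge. Among the nonempty sets with equal $\lfloor\log_{1+\epsilon'}|Q|\rfloor$, keep one of largest mean delay. The lists then have length $\mathcal O(\Lambda/\epsilon')$.

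Before pruning, $\max_Qh_Q(t)$ is the sum of the shifted maxima of the predecessors. The exact function $\sum_P(d(P)-t)^+$ obeys the same recursion. Since $h_Q(t)$ equals $|Q|$ times the difference of the mean delay and $t$, pruning loses at most a factor $1+\epsilon'$ for every $t$. So the list at the sink contains the desired $Q$.

Now run the central-cut ellipsoid method [10] on $Z:=\{x\in X:power(x)\le B\}$, after removing gates of fixed size. If a center $x^{(i)}$ lies outside $Z$, cut with a violated constraint. Otherwise compute $Q$ for its delays and cut with a subgradient of the convex function

$$H_i(x):=\sum_ec_e\,delay_e(x)-|Q|\,T\le\Phi(delay(x),T).$$

Let $\vartheta:=\tau/(2\rho|\mathscr P|)$ and $Z':=x^*+\vartheta(Z-x^*)\subseteq Z$. By convexity and A2, $\Phi\le\Phi^*+\tau T/2$ on $Z'$. Since $Z$ contains the box $[l,l+b(u-l)]$, we have $\operatorname{vol}Z'\ge(\vartheta b)^n\operatorname{vol}X$.

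Within $\mathcal O(n^2\log(n/(\vartheta b)))$ steps, some $x'\in Z'$ is therefore cut off, necessarily by some $H_i$. Then $H_i(x^{(i)})\le H_i(x')\le\Phi^*+\tau T/2$. The same holds if a subgradient vanishes, in which case we stop. Return the feasible center with the smallest $H_i(x^{(i)})$. Its value of $\Phi$ is at most $1+\epsilon$ times this number. □

## V. A lower bound

The *min-plus convolution hypothesis* states that, for every $\delta>0$, no $\mathcal O(n^{2-\delta})$ algorithm computes the $(\min,+)$-convolution of two sequences of $n$ polynomially bounded integers. Cygan et al. [5] showed that the following problem then has no such algorithm either: given sequences $a,b,c$ indexed by $0,\dots,n-1$, decide whether there is a *violation* $a_i+b_j>c_{i+j}$.

Kociumaka and Polak [12] reduced this problem to hop-bounded shortest paths. We adapt their construction, with path multiplicities in the role of hop counts. Feng and Jin [8] also observe that very large counts can encode a $(\max,+)$-convolution.

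**Theorem 9.** *Assume the min-plus convolution hypothesis, and fix $0<2\kappa<\lambda\le1$ and $\delta>0$. No algorithm approximates $\Phi(d,T)$ or $N(d,T)$ within a factor $2^{m^\kappa}$ in time $\mathcal O(m^{1+\lambda-2\kappa-\delta})$. This holds for series-parallel timing graphs with $\log_2|\mathscr P|\le m^\lambda$ and polynomially bounded positive integer delays.*

*Proof.* Let the entries of $a,b,c$ have absolute value at most $U$, and let $\Delta:=4U$. We use integers $h\le n$ and $L$, chosen below. For indices $i\ge n$, put $a_i=b_i=0$ and $c_i=2U$. This creates no violation.

A *comb* with teeth $y_0,\dots,y_r$ has spine vertices $v_0,\dots,v_r$ and an exit. Consecutive spine vertices are joined by $L$ diamonds in series, which give $2^L$ paths of delay zero. An edge of delay $y_i$ leads from $v_i$ to the exit. Thus $2^{Li}$ paths from $v_0$ use tooth $i$.

For each pair $p,q<n$ of nonnegative multiples of $h$, connect three combs in series, with teeth

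$$a_{p+i}-\Delta i\ \ (0\le i<h),\qquad b_{q+j}-\Delta j\ \ (0\le j<h),$$

$$-c_{p+q+2h-2-k}-\Delta k\ \ (0\le k\le2h-2).$$

Connect all these graphs in parallel and set $T:=-\Delta(2h-2)$. There are at most $8n^3$ choices of $(p,q,i,j,k)$, and each accounts for $2^{L(i+j+k)}$ paths.

If $i+j+k>2h-2$, these paths do not fail, by the choice of $\Delta$. If $i+j+k=2h-2$, they fail exactly when $a_{p+i}+b_{q+j}>c_{p+q+i+j}$. Every failing path exceeds $T$ by at least $1$ and at most $2h\Delta$. Hence:

- If there is a violation, then $\Phi\ge N\ge2^{L(2h-2)}$.
- Otherwise, $N\le\Phi\le16n^4\Delta\cdot2^{L(2h-3)}$.

Put $m_0:=n^{2/(1+\lambda-2\kappa)}$, $h:=\lceil m_0^{\lambda-\kappa}\rceil\le n$, and $L:=\lceil Cm_0^\kappa\rceil$ for a large constant $C$. The graph has $\mathcal O(n^2L/h)=\mathcal O(Cm_0)$ edges, and $\log_2|\mathscr P|=\mathcal O(Cm_0^\lambda)$. Append a path of delay zero so that $m=\Theta(C^{1/\lambda}m_0)$ and $\log_2|\mathscr P|\le m^\lambda$.

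Since $\kappa<\lambda$, we have $L\ge3m^\kappa$ if $C$ is large enough. For large $n$, the two cases then differ by a factor greater than $2^{2m^\kappa}$, so the approximation distinguishes them.

To make the delays positive, take a topological numbering $\pi$ and an integer $\Delta'$ exceeding all absolute delays. Add $\Delta'(\pi(w)-\pi(v))$ to each edge $(v,w)$. All path delays grow by the same amount, which we also add to $T$.

As $\lambda>2\kappa$, the construction takes time $n^{2-\Omega(1)}$. The assumed algorithm would also take time $n^{2-\Omega(1)}$, contradicting the hypothesis. □

For small $\kappa$, the theorem shows that the product $m\Lambda$ in Corollary 5 cannot be improved by a polynomial factor, even for a 2-approximation. For $\lambda=1$, it shows that no quantity computable in time $m^{1+o(1)}$ is always within a factor $2^{m^\kappa}$ of the TPNS, for any $\kappa<\frac12$. This applies to the TTNS and to every linear-time refinement of it. Under the same hypothesis, the almost linear running times for counting knapsack solutions [2], [19] do not extend to series-parallel graphs.

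## VI. Conclusion

For polynomially bounded integer delays and constant accuracy, the TPNS can be approximated in time $\tilde{\mathcal O}(m\log|\mathscr P|)$, and this is essentially optimal under the min-plus convolution hypothesis. The same computation supplies capped path weights, which extend the guarantee of resource sharing to convex instances whose timing constraints are infeasible.

We have not implemented the algorithms. The hidden logarithmic factors are substantial, so the simpler recursion of [16] is likely to be faster on shallow circuits. It remains open whether the number of arithmetic operations in Corollary 5 can be made independent of $W$.

## References

[1] C.-P. Chen, C.C.N. Chu and D.F. Wong: "Fast and Exact Simultaneous Gate and Wire Sizing by Lagrangian Relaxation", IEEE TCAD 18(7), 1999, 1014–1025.

[2] L. Chen, B. Ma, Y. Mao and G. Zhang: "Approximately Counting Knapsack Solutions in Almost Linear Time", arXiv:2611.41067, 2026.

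[3] G. Cormode, F. Korn, S. Muthukrishnan and D. Srivastava: "Space- and Time-Efficient Deterministic Algorithms for Biased Quantiles over Data Streams", PODS 2006.

[4] G. Cormode and P. Veselý: "A Tight Lower Bound for Comparison-Based Quantile Summaries", PODS 2020.

[5] M. Cygan, M. Mucha, K. Węgrzycki and M. Włodarczyk: "On Problems Equivalent to (min,+)-Convolution", ACM Trans. Algorithms 15(1), 2019, 14:1–14:25.

[6] S. Daboul, N. Hähnle, S. Held and U. Schorr: "Provably Fast and Near-Optimum Gate Sizing", IEEE TCAD 37(12), 2018.

[7] C. Domingo and O. Watanabe: "MadaBoost: A Modification of AdaBoost", COLT 2000.

[8] W. Feng and C. Jin: "Approximately Counting Knapsack Solutions in Subquadratic Time", SODA 2025, arXiv:2410.22267.

[9] J.P. Fishburn and A.E. Dunlop: "TILOS: A Posynomial Programming Approach to Transistor Sizing", ICCAD 1985, 326–328.

[10] M. Grötschel, L. Lovász and A. Schrijver: "Geometric Algorithms and Combinatorial Optimization", Springer, 1988.

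[11] C. Jin, J. Park and B. Saha: "Faster Deterministic Approximation for Counting Knapsack", arXiv:2610.14595, 2026.

[12] T. Kociumaka and A. Polak: "Bellman–Ford is Optimal for Shortest Hop-Bounded Paths", ESA 2023, arXiv:2211.07325.

[13] C. Litterer and T. Lyons: "High Order Recombination and an Application to Cubature on Wiener Space", Annals of Applied Probability 22(4), 2012.

[14] M. Mihalák, R. Šrámek and P. Widmayer: "Counting Approximately-Shortest Paths in Directed Acyclic Graphs", Approximation and Online Algorithms 8447, 2014, 156–167.

[15] T. Reimann, C.C.N. Sze and R. Reis: "Cell Selection for High-Performance Designs in an Industrial Design Flow", ISPD 2016, 65–72.

[16] R. Rizzi and A.I. Tomescu: "Combinatorial Decomposition Approaches for Efficient Counting and Random Generation FPTASes", arXiv:1307.2347, 2013.

[17] R.A. Servedio: "Smooth Boosting and Learning with Malicious Noise", Journal of Machine Learning Research 4, 2003.

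[18] N. Shrivastava, C. Buragohain, D. Agrawal and S. Suri: "Medians and Beyond: New Aggregation Techniques for Sensor Networks", SenSys 2004.

[19] "A Nearly Linear-Time FPRAS for Counting Knapsack", arXiv:2612.19605, 2026.
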